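\documentclass[10pt,a4paper,twoside]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{Exact Large Deviations of Kolmogorov-type $U$-statistics and their Application to Tests Based on Characterizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the supremum of a non-degenerate family of $U$-statistics of any degree whose centered kernels form a bounded Euclidean (VC-type) class. For small levels $\eps$, the known logarithmic large deviation limit is sharpened to an asymptotic formula for the probability itself. Its relative error tends to zero at a fixed level under a non-lattice condition, and without that condition when $\eps\to0$ and $\eps\geq n^{\gamma-1/2}$ for some $\gamma>0$. The formula is evaluated for kernels built from indicators of half-lines whose variance has regular maxima. It is applied to three two-dimensional goodness-of-fit tests.
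\end{abstract}

\section{Introduction}

Many characterizations of distributions lead to tests whose statistic $K_n$ is the supremum of a family of $U$-statistics. The null distribution of $K_n$ is rarely available. Such tests are therefore compared through their Bahadur slopes, which depend on the large deviations of $K_n$.

Nikitin and Ponikarov \cite{NP} found the logarithmic asymptotics for one bounded kernel, and Nikitin \cite{Ni} for families with a real parameter. Milo\v sevi\'c and Obradovi\'c \cite[Theorem 2.2]{MO} stated the extension to a multidimensional parameter. For bounded, centered, non-degenerate kernels of degree $m$ that satisfy a condition of monotonicity in parameter, it reads
\begin{equation}\label{old}
\log \PP\{K_n\geq\eps\}=-ng_K(\eps)+o(n),\qquad g_K(\eps)=\frac{\eps^2}{2m^2\sigma_0^2}+O(\eps^3),
\end{equation}
where $\sigma_0^2$ is the largest variance of the projections. The abstract large deviation principles of \cite{SW} and \cite{ES} have the same logarithmic precision.

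Asymptotics of the probability itself are known in other settings. They include sums \cite{BR}, boundary crossings and scan statistics \cite{Si,SY}, and moderate deviations of multivariate empirical distribution functions \cite{CL} and of maxima of finitely many studentized $U$-statistics \cite{WYZG}. For Gaussian processes, Lifshits \cite{Li} expressed the tail of the supremum through its Laplace transform. We know of no general result of this precision for suprema of $U$-statistics at a fixed level.

Here we prove one, for Euclidean families of kernels and small levels. The parameter set is arbitrary. Nothing is assumed about smoothness in the parameter or about the set where the variance is maximal. The main difficulty is that for $m\geq2$ the quadratic part of the $U$-statistics affects the answer, and it interacts with the choice of the maximizing parameter. We treat it by a local limit theorem obtained from resampling a single observation. The Euclidean assumption does not follow from monotonicity in parameter, but we show that under monotonicity alone the term $o(n)$ in \eqref{old} cannot be improved.

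The proof uses the likelihood ratio identity of Siegmund and Yakir \cite{SY} and exchangeable pairs \cite{St}, in the characteristic function form that goes back to \cite{Ti}. The evaluation of the formula follows the double sum method of Pickands \cite{Pi}.

Section 2 contains the main theorem and its proof. In Section 3 the formula is evaluated for statistics of functional equation type. Section 4 deals with the three tests of \cite{MO}.

\section{Supremum-type Statistics and their Exact Large Deviations}

Let $X_1,X_2,\ldots$ be i.i.d.\ with law $P$, and write $Qf=\int f\,dQ$. For a kernel $f$ of degree $k$, let $U_n(f)$ be its mean over ordered $k$-tuples of distinct observations. The kernel is \emph{$Q$-canonical} if its $Q$-integral in any one variable vanishes identically. For a symmetric kernel $\Phi$ of degree $m$ put $\pi_k^Q\Phi=(\delta_{x_1}-Q)\cdots(\delta_{x_k}-Q)Q^{m-k}\Phi$. Hoeffding's decomposition is
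\[
U_n(\Phi)=Q^m\Phi+\sum_{k=1}^m\binom mk U_n(\pi_k^Q\Phi).
\]
A uniformly bounded family of functions is \emph{Euclidean} \cite{NoP} if, for some $C$, every probability measure $\nu$ and every $\delta\in(0,1]$, it is covered by $C\delta^{-C}$ balls of radius $\delta$ in $L^2(\nu)$. Bounded VC classes are Euclidean. The property is preserved by sums, products, bounded scalar factors, and integration of a variable against a fixed probability measure.

Let $\{\Phi_t,\,t\in T\}$ be symmetric kernels of degree $m$. Put
\[
K_n=\sup_{t\in T}U_n(\Phi_t),\qquad \varphi_t=\pi_1^P\Phi_t,\qquad \sigma_t^2=P\varphi_t^2,\qquad \sigma_0=\sup_t\sigma_t .
\]
Two-sided statistics are covered by adjoining the kernels $-\Phi_t$. We assume throughout:

\medskip\noindent\textbf{(E)} The family is Euclidean, $P^m\Phi_t=0$ for all $t$, and $\sigma_0>0$. There is a countable subfamily such that every $\Phi_t$ is the pointwise limit of a sequence from it.
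\medskip

Let $T_0=\{t:\sigma_t>\sigma_0/2\}$. The letters $c,C$ denote positive constants which may change from line to line. The first lemma is a uniform version of the solution of the Euler--Lagrange equation in \cite{NP,Ni}.

\begin{lemma}\label{tilt}
For $t\in T_0$ and $0<\eps\leq\eps_0$ there are a unique small $\lambda_t$, a number $g_t$ and a law $Q_t$ with $P$-density $q_t$ such that
\begin{equation}\label{EL}
Q_t^m\Phi_t=\eps,\qquad q_t=e^{\psi_t+g_t},\qquad \psi_t=m\lambda_t\pi_1^{Q_t}\Phi_t .
\end{equation}
Uniformly in $t$ we have $\lambda_t=\eps/(m^2\sigma_t^2)+O(\eps^2)$, $\psi_t=\eps\varphi_t/(m\sigma_t^2)+O(\eps^2)$ and
\begin{equation}\label{gexp}
g_t=\frac{\eps^2}{2m^2\sigma_t^2}-\frac{\kappa_t\eps^3}{6m^6\sigma_t^6}+O(\eps^4),
\end{equation}
where $\kappa_t=m^3P\varphi_t^3+3m^3(m-1)\EE[\varphi_t(X_1)\varphi_t(X_2)\Phi_t(X_1,\ldots,X_m)]$. Moreover,
\begin{equation}\label{lip}
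|\lambda_s-\lambda_t|+|g_s-g_t|+P|q_s-q_t|\leq C\,P^m|\Phi_s-\Phi_t| .
\end{equation}
\end{lemma}

\pf For a function $q$ with $\sup|q-1|\leq1/2$ let $f_q(x)$ be the integral of $\Phi_t(x,\cdot)$ against $(qP)^{m-1}$. For small complex $\lambda$ the map $q\mapsto e^{m\lambda f_q}/Pe^{m\lambda f_q}$ preserves this set. It is a contraction with constant $1/2$, both in the supremum norm and in $L^1(P)$. Its fixed point $q^\lambda$ is analytic in $\lambda$. Hence $a(\lambda)=(q^\lambda P)^m\Phi_t$ is analytic and bounded on a disc independent of $t$, and two iterations of the map give
\[
a(\lambda)=m^2\sigma_t^2\lambda+\kappa_t\lambda^2/2+O(\lambda^3).
\]
Thus $a'\geq c$ on a fixed real neighborhood of zero, and $a(\lambda_t)=\eps$ determines $\lambda_t$. Since $Q_t\psi_t=0$, we have $g_t=P(q_t\log q_t)$. Differentiation gives $\frac{d}{d\lambda}P(q^\lambda\log q^\lambda)=\lambda a'(\lambda)$, so $dg_t/d\eps=\lambda_t$. The expansions follow.

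Replacing $\Phi_t$ by $\Phi_s$ changes the map by at most $CP^m|\Phi_s-\Phi_t|$ in $L^1(P)$. The same bound then holds for its fixed point, for $a(\lambda)$ and, as $a'\geq c$, for $\lambda_t$. This gives \eqref{lip}. \qed

Put $g_K=g_K(\eps)=\inf_{t\in T_0}g_t$ and $v_t^2=Q_t\psi_t^2$, so that $c\eps\leq v_t\leq C\eps$. Let $\Psi_t=m(m-1)\lambda_t\pi_2^{Q_t}\Phi_t$, with $\Psi_t=0$ if $m=1$. We remove from $\Psi_t$ its component along $\psi_t$:
\begin{gather*}
\mu_t=v_t^{-2}\iint\Psi_t(x,y)\psi_t(x)\psi_t(y)\,Q_t(dx)Q_t(dy),\\
b_t(x)=v_t^{-2}\Big(\int\Psi_t(x,y)\psi_t(y)Q_t(dy)-\frac{\mu_t}2\psi_t(x)\Big),\\
\Psi^\circ_t(x,y)=\Psi_t(x,y)-\psi_t(x)b_t(y)-b_t(x)\psi_t(y).
\end{gather*}
Then $\Psi_t^\circ$ is $Q_t$-canonical, and
\begin{equation}\label{orth}
\int\Psi_t^\circ(x,y)\psi_t(y)Q_t(dy)=0,\qquad Q_tb_t=0,\qquad Q_t(\psi_tb_t)=\mu_t/2 .
\end{equation}
Define
\begin{gather*}
S_t=\sum_{i=1}^n\psi_t(X_i),\qquad R_t=\frac n2U_n(\Psi_t^\circ)-\frac{\mu_t}2,\qquad W_t=S_t+R_t,\\
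J_n(\eps)=\frac1{\sqrt{2\pi n}}\;\EE\sup_{t\in T_0}\frac{e^{W_t}}{v_t}.
\end{gather*}
We call the level $\eps$ \emph{non-lattice} if no $L^2(P)$-limit of functions $\psi_{t_k}$ with $g_{t_k}\to g_K$ takes its values almost surely in an arithmetic progression.

\begin{theorem}\label{main}
Assume (E). There are $\eps_0,C>0$ such that the following holds for every $\gamma>0$ and every sequence $\eps=\eps_n\in[n^{\gamma-1/2},\eps_0]$, as $n\to\infty$.
\begin{itemize}
\item[(a)] $\displaystyle\Big|\frac{\PP\{K_n\geq\eps\}}{J_n(\eps)}-1\Big|\leq C\eps+o(1)$.
\item[(b)] If $\eps$ is fixed and non-lattice, then $\PP\{K_n\geq\eps\}\sim J_n(\eps)$.
\item[(c)] $\log\PP\{K_n\geq\eps\}=-ng_K(\eps)+O(\log n)$.
\end{itemize}
\end{theorem}

Part (c) and \eqref{gexp} give \eqref{old} under (E), and identify $g_K$ with the function there. For one kernel of degree one, (b) is the formula of Bahadur and Rao. The binomial distribution shows that the non-lattice condition cannot be dropped from (b).

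\subsection{Localization}

By \eqref{lip} and (E), neither $K_n$ nor $J_n$ changes if we pass to the countable subfamily. So let $T$ be countable. Write $L=\log n$, and let $\PP_t,\EE_t$ refer to a sample from $Q_t$. By \eqref{EL},
\begin{equation}\label{lr}
e^{S_t}\,d\PP=e^{-ng_t}\,d\PP_t .
\end{equation}
Put $V_t=n\lambda_t(U_n(\Phi_t)-\eps)$. Hoeffding's decomposition under $Q_t$ gives
\begin{equation}\label{VW}
V_t-W_t=\frac{S_t\sum_i b_t(X_i)-\sum_i(\psi_tb_t)(X_i)}{n-1}+\frac{\mu_t}2+n\lambda_t\sum_{k\geq3}\binom mkU_n(\pi_k^{Q_t}\Phi_t).
\end{equation}
By \eqref{lip}, the laws $Q_t$ are approximated within $\delta$ in total variation by $C\delta^{-C}$ of them. So integration against $Q_t$ also preserves the Euclidean property. Hence the families $\pi_k^{Q_t}\Phi_t$, $\psi_t/\eps$, $b_t$ and $\Psi_t^\circ/\eps$ are Euclidean, with constants independent of $\eps$.

We use two inequalities of Major \cite[Corollary 2, and the Theorem with $k=1$, $\sigma^2=y/n$]{Ma}. Let $\mathcal F$ be a countable Euclidean family and let the sample have law $Q$. If the members of $\mathcal F$ are $Q$-canonical of degree $k$, then
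\begin{equation}\label{M1}
Q^n\Big\{n\sup_{f\in\mathcal F}|U_n(f)|^{2/k}>y\Big\}\leq Ce^{-cy},\qquad y>0 .
\end{equation}
If they are functions of one variable, $y\geq CL$ and $nQf^2\leq y$ on $\mathcal F$, then
\begin{equation}\label{M2}
Q^n\Big\{\sup_{f\in\mathcal F}\Big|\sum_i(f(X_i)-Qf)\Big|>y\Big\}\leq Ce^{-cy}.
\end{equation}
The constants depend only on $k$ and on the bound and the Euclidean constants of $\mathcal F$. The assumption in \cite{Ma} that $Q$ has no atoms is met by attaching an independent uniform variable to each observation.

Split $T_0$ into cells $T_j$ with centers $j\in T_j$, so that $P^m|\Phi_s-\Phi_j|\leq n^{-m-3}$ on $T_j$. The set $N$ of centers can be taken of size at most $n^C$. Put
\[
\Omega_j=\sup_{s\in T_j}\big(|V_s-S_j|+|W_s-S_j|\big),\qquad \rho^2(s,t)=P(q_s-q_t)^2 .
\]

\begin{lemma}\label{cells}
Let $\{f_s\}$ be Euclidean, with $f_s$ a $Q_s$-canonical kernel of degree $k\leq\max(m,2)$. Then \eqref{M1} holds for $\{f_s,\,s\in T_j\}$ with $Q=Q_j$. If $\eps_0$ is small, then $\EE_je^{2\Omega_j}\leq n^C$, and for $i,j\in N$
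\begin{equation}\label{holder}
\EE\, e^{(S_i+\Omega_i+S_j+\Omega_j)/2}\leq n^C\exp\Big\{-\frac n2(g_i+g_j)-cn\rho^2(i,j)\Big\}.
\end{equation}
\end{lemma}

\pf By \eqref{lip}, $f_s$ differs uniformly by $O(n^{-m-3})$ from its $Q_j$-canonical projection. This gives the first claim.

For bounded kernels of degree $k\geq2$ we have $|U_n(f)|\leq C|U_n(f)|^{2/k}$. So $\eps^{-1}\sup_{T_j}(|V_s-S_s|+|R_s|)$ has a $\PP_j$-tail bounded by $Ce^{-cy}$. By \eqref{lip} and \eqref{M2}, the same holds for $\eps^{-1}\sup_{T_j}|S_s-S_j|$ when $y\geq CL$. Hence $\EE_je^{2\Omega_j}\leq n^C$ for small $\eps_0$.

By H\"older's inequality, the left side of \eqref{holder} is at most
\[
\big(\EE e^{(S_i+S_j)/2}\big)^{1/2}\big(\EE e^{S_i+2\Omega_i}\big)^{1/4}\big(\EE e^{S_j+2\Omega_j}\big)^{1/4}.
\]
Now use \eqref{lr} and $P\sqrt{q_iq_j}\leq1-c\rho^2(i,j)$. \qed

Jensen's inequality under $\PP_t$, and \eqref{holder} with $i=j$, give
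\begin{equation}\label{Jbounds}
cn^{-1/2}e^{-ng_K}\leq J_n\leq n^Ce^{-ng_K}.
\end{equation}
Let $N_1=\{j\in N:g_j\leq g_K+AL/n\}$, where $A$ is a large constant, and let $T_1$ be the union of the corresponding cells.

\begin{lemma}\label{reduce}
Replacing $T$ by $T_1$ in $K_n$, and $T_0$ by $T_1$ in $J_n$, changes $\PP\{K_n\geq\eps\}$ and $J_n$ by $o(J_n)$.
\end{lemma}

\pf A cell with $j\notin N_1$ contributes at most $C\eps^{-1}\EE e^{S_j+\Omega_j}\leq n^{C-A}e^{-ng_K}$ to either quantity. Here $C$ does not depend on $A$, so these cells are negligible for large $A$.

Split $T\setminus T_0$ into cells in the same way, and put $\lambda=2\eps/(m^2\sigma_0^2)$. On a cell with center $j$ we have $n\lambda U_n(\Phi_s)\leq m\lambda\sum_i\varphi_j(X_i)+\Omega$, where $\EE e^{2\Omega}\leq n^C$ as in Lemma \ref{cells}. By the Markov and Cauchy--Schwarz inequalities, the level $\eps$ is reached on the cell with probability at most
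\[
n^Ce^{-n\lambda\eps}\big(Pe^{2m\lambda\varphi_j}\big)^{n/2}\leq n^C\exp\Big\{-\frac{n\eps^2}{m^2\sigma_0^2}+Cn\eps^3\Big\}\leq n^Ce^{-3ng_K/2}.
\]
Since $ng_K\geq cn^{2\gamma}$, the sum over these cells is $o(J_n)$. \qed

\subsection{A Local Limit Theorem}

Fix $t\in N_1$. All estimates below are uniform in $t$. Let $B=\{j\in N_1:n\rho^2(j,t)\leq L^2\}$ and $T_B=\bigcup_{j\in B}T_j$. For $s\in T_B$,
\begin{equation}\label{near}
n\rho^2(s,t)\leq CL^2,\qquad n|g_s-g_t|\leq CL .
\end{equation}
Write $S=S_t$ and
\[
Y=\sup_{s\in T_B}(W_s-S),\qquad D=\sum_{j\in B}e^{S_j-S},\qquad H=e^Y/D .
\]
Since $D\geq1$ and $D\geq e^{S_j-S}$, we get
\begin{equation}\label{H2}
\EE_tH^2\leq\sum_{j\in B}\EE_te^{S_j-S+2\Omega_j}=\sum_{j\in B}e^{n(g_t-g_j)}\EE_je^{2\Omega_j}\leq n^C.
\end{equation}
Also $\EE_tH\geq n^{-C}$, because $Y\geq R_t$, $\EE_tR_t^2\leq C$ and $\EE_tD\leq n^C$.

Write $Z\prec z$ if for every $a$ there is $C$ such that $\PP_t\{|Z|>L^Cz\}\leq e^{-L^a}$ for large $n$. By the two moment bounds on $H$,
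\begin{equation}\label{conv}
Z\prec z,\quad |Z|\leq n^C,\quad z\geq n^{-C}\qquad\text{imply}\qquad \EE_tH|Z|\leq L^Cz\,\EE_tH .
\end{equation}
For $j\in B$ and any event $E$, the Cauchy--Schwarz inequality and \eqref{near} give $\PP_t(E)\leq e^{CL^2}\PP_j(E)^{1/2}$. So for a family as in Lemma \ref{cells}, a union bound over $B$ yields
\begin{equation}\label{can}
\sup_{s\in T_B}|U_n(f_s)|\prec n^{-k/2}.
\end{equation}

\begin{lemma}\label{llt}
Fix $\Lambda>0$. Suppose that, for some $c_\Lambda>0$ and all large $n$,
\begin{equation}\label{cf}
|Q_te^{i\xi\psi_t}|\leq1-c_\Lambda v_t^2\xi^2\qquad\text{for }|\xi|\leq\Lambda,\ t\in N_1 .
\end{equation}
Put $\tau=\sqrt n\,v_t$ and $\chi(\xi)=\EE_t[He^{i\xi(S+Y)}]/\EE_tH$. Then
\[
\int_{-\Lambda}^\Lambda\big|\chi(\xi)-e^{-\tau^2\xi^2/2}\big|\,d\xi\leq L^C\tau^{-6/5}=o(1/\tau).
\]
\end{lemma}

\pf Constants may depend on $\Lambda$. Note that $\tau\geq cn^\gamma$. Obtain $X'$ from the sample $X$ by replacing a uniformly chosen observation with an independent one from $Q_t$. The pair $(X,X')$ is exchangeable. Write $\Delta F=F(X')-F(X)$, let $\EE'$ be expectation given $X$, and put $\mathcal LF=n\EE'\Delta F$. Call $Z=Z(X,X')$ \emph{tame} if
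\[
|Z|\leq C,\qquad n\EE'Z\prec1,\qquad n\EE'Z^2\prec1,\qquad n\EE'(Z\Delta S)\prec1 .
\]

\emph{Step 1. The variables $\Delta(S_s-S)$ and $\Delta R_s$ are tame, with bounds that hold for the supremum over $s\in T_B$.}

Let $u=\psi_s-\psi_t$. Since $q_s/q_t=e^{u+g_s-g_t}$, \eqref{near} gives $nQ_tu^2\leq CL^2$. Taylor expansion of the identities $Q_te^u=e^{g_t-g_s}$ and $Q_t[e^u(\psi_t+u)]=0$ then gives
\[
n|Q_tu|+n|Q_t(u\psi_t)|\leq CL^2 .
\]
By \eqref{M2}, the sums of $u$, $u^2$ and $u\psi_t$ over the sample are $\prec1$. For $Z=\Delta(S_s-S)$ we have
\begin{gather*}
n\EE'Z=nQ_tu-\sum u(X_i),\qquad n\EE'Z^2\leq2nQ_tu^2+2\sum u^2(X_i),\\
n\EE'(Z\Delta S)=nQ_t(u\psi_t)-S\,Q_tu+\sum(u\psi_t)(X_i).
\end{gather*}
As $|S|\leq Cn$, this variable is tame. Also $S_s-S\prec1$ and, by \eqref{can}, $R_s\prec1$. Hence $Y\prec1$.

Replacing $X_i$ by $x$ changes $R_s$ by $r_i(x)-r_i(X_i)$, where
\[
r_i(x)=\frac1{n-1}\sum_{l\neq i}\Psi_s^\circ(x,X_l).
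\]
By \eqref{can}, $\sup_s|r_i(x)|\prec n^{-1/2}$ for each $x$, with constants independent of $x$. The function $r_i$ is bounded and independent of $X_i$. So Fubini's theorem and Markov's inequality give $\sup_s|r_i(X_i)|\prec n^{-1/2}$ and $\sup_sQ_tr_i^2\prec n^{-1}$. Thus $n\EE'(\Delta R_s)^2\prec1$.

By \eqref{orth}, $Q_sr_i=Q_s(r_i\psi_s)=0$. Therefore
\[
|Q_tr_i|+|Q_t(r_i\psi_s)|\leq C\rho(s,t)(Q_tr_i^2)^{1/2}\prec n^{-1}.
\]
Similarly $|Q_t\psi_s|\leq CLn^{-1/2}$. It follows that $n\EE'\Delta R_s=\sum_iQ_tr_i-nU_n(\Psi_s^\circ)\prec1$. Next,
\[
n\EE'(\Delta R_s\Delta S_s)=\sum_i\big[Q_t(r_i\psi_s)-\psi_s(X_i)Q_tr_i-r_i(X_i)Q_t\psi_s\big]+nU_n(f_s),
\]
where $f_s(x,y)=\psi_s(x)\Psi_s^\circ(x,y)$. This kernel is $Q_s$-canonical by \eqref{orth}, which is the reason for passing from $\Psi_s$ to $\Psi_s^\circ$. So the right side is $\prec1$. By the Cauchy--Schwarz inequality we may replace $\Delta S_s$ by $\Delta S$.

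\emph{Step 2. The supremum.} Choose $\hat s=\hat s(X)$ measurably with $W_{\hat s}-S\geq Y-1/n$. Let $Z_1$ be $\Delta(W_s-S)$ evaluated at $s=\hat s(X)$. Then $Z_1$ is tame, and
\[
\Delta Y=Z_1+\Gamma,\qquad -1/n\leq\Gamma\leq C .
\]
With the weights $p_j=e^{S_j-S}/D$,
\[
Z_2:=\Delta\log D=\sum_jp_j\Delta(S_j-S)+O\Big(\sum_jp_j(\Delta(S_j-S))^2\Big),
\]
so $Z_2$ is tame too. Now $H(X')=He^{Z_1-Z_2+\Gamma}$ has the same mean as $H$. Hence, by \eqref{conv},
\[
\EE_t\big[He^{Z_1-Z_2}(e^\Gamma-1)\big]=-\EE_t\big[H(e^{Z_1-Z_2}-1)\big]\leq L^Cn^{-1}\EE_tH .
\]
Since $\Gamma\geq-1/n$, we have $e^{Z_1-Z_2}(e^\Gamma-1)\geq c|\Gamma|-C/n$. Therefore $n\EE_tH|\Gamma|\leq L^C\EE_tH$.

For $G_\xi=He^{i\xi Y}$ and $|\xi|\leq\Lambda$ we have
\[
\Delta G_\xi=G_\xi\big[(1+i\xi)Z_1-Z_2+O(Z_1^2+Z_2^2+|\Gamma|)\big].
\]
We conclude that
\begin{equation}\label{gen}
\EE_t|\mathcal LG_\xi|+\EE_t\big|n\EE'(\Delta H\Delta S)\big|\leq L^C\EE_tH .
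\end{equation}

\emph{Step 3. The range $\tau^{-4/5}\leq|\xi|\leq\Lambda$.} The operator $\mathcal L$ generates the symmetric Markov semigroup $\mathcal P_\theta$ that resamples each observation at rate one. So $\EE_t|G_\xi-\mathcal P_\theta G_\xi|\leq\theta\,\EE_t|\mathcal LG_\xi|$. For $\theta\leq1$, \eqref{cf} gives
\[
|\mathcal P_\theta e^{i\xi S}|\leq\big(e^{-\theta}+(1-e^{-\theta})|Q_te^{i\xi\psi_t}|\big)^n\leq e^{-c\theta\tau^2\xi^2}.
\]
By symmetry of $\mathcal P_\theta$ and \eqref{gen}, $|\chi(\xi)|\leq\theta L^C+e^{-c\theta\tau^2\xi^2}$. Taking $\theta=L^2/(\tau\xi)^2$ gives $|\chi(\xi)|\leq L^C/(\tau\xi)^2$. So this range contributes at most $L^C\tau^{-6/5}$.

\emph{Step 4. The range $|\xi|\leq\tau^{-4/5}$.} Let $\chi_0(\xi)=\EE_t[He^{i\xi S}]/\EE_tH$. Since $Y\prec1$, we have $|\chi-\chi_0|\leq L^C|\xi|$. As $\mathcal LS=-S$, exchangeability gives
\begin{align*}
\EE_t[SHe^{i\xi S}]&=\frac n2\EE_t\big[\Delta S\,\Delta(He^{i\xi S})\big]\\
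&=\frac n2\EE_t\big[e^{i\xi S}\Delta H\Delta S\big]+\frac n2\EE_t\big[H\,\Delta S\,\Delta e^{i\xi S}\big].
\end{align*}
The first term is bounded by \eqref{gen}. In the second,
\[
\Delta S\,\Delta e^{i\xi S}=e^{i\xi S}\big(i\xi(\Delta S)^2+O(\xi^2\eps^3)\big),
\]
and $\frac n2\EE'(\Delta S)^2-\tau^2=\frac12\sum(\psi_t^2(X_i)-v_t^2)\prec\tau$. Therefore
\[
\chi_0'(\xi)=-\tau^2\xi\chi_0(\xi)+O\big(L^C(1+\tau|\xi|)^2\big),\qquad\chi_0(0)=1 .
\]
Solving this equation gives $|\chi_0(\xi)-e^{-\tau^2\xi^2/2}|\leq L^C|\xi|(1+\tau|\xi|)^2$. The integral over this range is again at most $L^C\tau^{-6/5}$. \qed

\subsection{Proof of Theorem \ref{main}}

Put $\bar D=\sum_{j\in N_1}e^{S_j-S_t}$. By \eqref{lr}, every $F\geq0$ satisfies
\begin{equation}\label{SY}
\EE F=\sum_{t\in N_1}e^{-ng_t}\,\EE_t\big[Fe^{-S_t}/\bar D\big].
\end{equation}
By Lemma \ref{reduce}, it suffices to compare the means of
\[
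F_1=I\Big\{\sup_{T_1}V_s\geq0\Big\}\qquad\text{and}\qquad F_2=(2\pi n)^{-1/2}\sup_{T_1}v_s^{-1}e^{W_s}.
\]
Both are at most $C\max_{j\in N_1}e^{S_j+\Omega_j}$. As in \eqref{H2}, the integrands in \eqref{SY} have second moments at most $n^C$. So we may discard events whose $\PP_t$-probability decays faster than every power of $n$.

For $j\in N_1\setminus B$, \eqref{holder} gives $\EE_te^{(S_j-S+\Omega_j)/2}\leq n^Ce^{-cL^2}$. We may thus assume that $S_j-S+\Omega_j\leq-cL^2$ for all such $j$, and that $\Omega_t\leq L^{3/2}$. Then both suprema can be restricted to $T_B$, and $\bar D=(1+o(1))D$. On $T_B$, \eqref{near} gives $v_s/v_t=1+O(L/\tau)$. Hence
\begin{equation}\label{F2}
\EE_t\big[F_2e^{-S}/\bar D\big]=(1+o(1))\frac{\EE_tH}{\sqrt{2\pi}\,\tau}.
\end{equation}

By \eqref{VW}, \eqref{orth} and \eqref{can}, we may also assume that $|V_s-W_s|\leq n^{-1/3}(1+|W_s|)$ on $T_B$. With $\eta=n^{-1/4}$ this gives
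\[
I\{S+Y\geq\eta\}\leq F_1\leq I\{S+Y\geq-\eta\}.
\]
For $h(y)=e^{-y}I\{y\geq0\}$ we have
\[
I\{S+Y\geq y\}\,e^{-S}/D=e^{-y}H\,h(S+Y-y).
\]
By \cite{GV}, there are continuous integrable functions $h_-\leq h\leq h_+$ whose Fourier transforms vanish outside $[-\Lambda,\Lambda]$, with $\int(h_+-h_-)\leq2\pi/\Lambda$. If \eqref{cf} holds, Fourier inversion and Lemma \ref{llt} give
\[
\EE_t\big[Hh_\pm(S+Y-y)\big]=\Big(\int h_\pm+o(1)\Big)\frac{\EE_tH}{\sqrt{2\pi}\,\tau},\qquad |y|\leq1 .
\]
Compare with \eqref{F2} and sum in \eqref{SY}. Since $\int h=1$, we obtain
\[
\limsup_{n\to\infty}\big|\PP\{K_n\geq\eps\}/J_n-1\big|\leq2\pi/\Lambda .
\]

It remains to choose $\Lambda$. Since $|\psi_t|\leq Cv_t$, the inequality in \eqref{cf} always holds for $|\xi|\leq c/\eps$. Along a subsequence on which $\eps_n\to\eps_*$ we take $\Lambda=c/(2\eps_*)$, or any $\Lambda$ if $\eps_*=0$. This proves (a).

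For fixed $\eps$, the family $\{\psi_t\}$ is relatively compact in $L^2(P)$. If $\eps$ is non-lattice, it follows that $|Q_te^{i\xi\psi_t}|$ stays away from one for $c/\eps\leq|\xi|\leq\Lambda$, $t\in N_1$ and large $n$. So every $\Lambda$ is admissible, which proves (b). Part (c) follows from (a) and \eqref{Jbounds} once $C\eps_0<1/2$. \qed

Some quantitative restriction on the size of the family is needed even for (c).

\begin{proposition}
Let $0\leq r_n=o(n)$. There is a bounded, centered, non-degenerate family with $m=1$ and $T=[0,1]$, monotone in parameter in the sense of \cite{Ni,MO}, such that $\log\PP\{K_n\geq\eps\}\geq-ng_K(\eps)+r_n$ for each small $\eps>0$ and all large $n$.
\end{proposition}

\pf Let $e_0,e_1,\ldots$ be independent Rademacher functions of $X_1$. Take $\delta_k\in(0,1/2]$ with $\delta_k\to0$ and $k\delta_k/(r_k+\log k)\to\infty$. For each $k$ form a block of $2^k$ kernels $(1-\delta_k^2)e_0+\delta_ke_l$, each with a new index $l$. This sequence converges uniformly to $e_0$. Linear interpolation gives a family on $[0,1]$ that is continuous in the supremum norm. So monotonicity in parameter holds, with a non-random error term.

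The Laplace transform of every kernel is at most $\cosh\lambda$ for $|\lambda|\leq1$. Hence for small $\eps$ the infimum $g_K$ of the individual rates is the Cram\'er function of $e_0$. With probability at least $1/2$, independently of $e_0$, some $e_l$ of block $n$ equals one on the whole sample. Then $K_n\geq U_n(e_0)+\delta_n/2$. By Stirling's formula, $\log\PP\{K_n\geq\eps\}\geq-ng_K(\eps-\delta_n/2)-C\log n$, and the claim follows since $g_K'(\eps)>0$. \qed

\section{Statistics of Functional Equation Type}

Now let the observations be real, and let $T$ be a finite disjoint union of subsets of $\mathbb R^p$. On each part, suppose that $\Phi_t(x_1,\ldots,x_m)$ is a fixed function of the indicators $I\{x_i>a_l(t)\}$. Here $a_1,\ldots,a_r$ are linear forms that vanish simultaneously only at zero.

We call $t^0$ a \emph{regular maximum of dimension} $d\geq1$ if $\sigma_{t^0}=\sigma_0$ and the following conditions hold in suitable linear coordinates.
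\begin{itemize}
\item[(i)] Near $t^0$ the set $T$ consists of the points $t^0+(u,w)$ with $u\in\mathbb R^d$ and $w\in[0,\infty)^{p-d}$. After relabeling, $a_1(t)\leq\cdots\leq a_r(t)$ there. The law $P$ has a positive analytic density near each $a_l(t^0)$.
\item[(ii)] At $t^0$, the Hessian of $\sigma_t^2$ in $u$ is negative definite, and its partial derivatives in $w$ are negative.
\item[(iii)] In the expression of $\varphi_{t^0}$ as a linear combination of $1$ and the indicators $I\{x>a_l(t^0)\}$, the coefficients of the indicators are non-zero. They have the same sign for coinciding thresholds.
\end{itemize}
To make (iii) precise, give $x$ the label $\ell_t(x)=\sum_lI\{x>a_l(t)\}$. Near $t^0$ the kernel is a fixed function of the labels. So $\varphi_t$ and $\psi_t$ have values $\varphi_t^{(l)},\psi_t^{(l)}$ at each label $l=0,\ldots,r$, even if its interval is empty. The coefficients in (iii) are the differences $\varphi^{(l)}_{t^0}-\varphi^{(l-1)}_{t^0}$.

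Equations \eqref{EL} involve $t$ only through the probabilities of the labels, which are analytic in $t$. Hence $\psi_t^{(l)}/\eps$, $g_t/\eps^2$, $v_t$, $\mu_t$ and the values of $\Psi^\circ_t$ are analytic in $(t,\eps)$ near $(t^0,0)$. By (ii) and \eqref{gexp}, for small $\eps$ the function $g_t$ has a unique minimizer $t^*=t^0+(u^*,0)$ in a fixed neighborhood of $t^0$, and $t^*$ is analytic in $\eps$. With $g^*=g_{t^*}$ we have, in that neighborhood,
\begin{equation}\label{growth}
\partial_{w_i}g_t\geq c\eps^2,\qquad g_t\geq g^*+c\eps^2\big(|u-u^*|^2+|w|\big).
\end{equation}

All objects in this paragraph are taken at $t^*$. Let $\Sigma$ be the Hessian of $g_t$ in $u$. Let $\nu_i$ be the finitely many non-zero eigenvalues of the kernel $\Psi^\circ$ in $L^2(Q)$, and put $\beta_l=\psi^{(l)}-\psi^{(l-1)}$. Let $\Pi_l$ be the counting function of a Poisson process on $\mathbb R$, with $\Pi_l(0)=0$. Its intensities on the two half-lines are the corresponding one-sided limits at $a_l(t^*)$ of the Lebesgue density of $Q$. We use the same process for coinciding thresholds and independent ones otherwise. Define
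\begin{gather*}
\zeta(z)=-\sum_l\beta_l\Pi_l(a_l(z)),\qquad \mathcal H_M=\EE\sup_{z\in[0,M]^d\times[0,\infty)^{p-d}}e^{\zeta(z)},\\
\Theta=e^{-\mu/2}\prod_i\frac{e^{-\nu_i/2}}{\sqrt{1-\nu_i}},\qquad \mathcal H=\lim_{M\to\infty}\frac{\mathcal H_M}{M^d},\qquad
\mathcal C(\eps)=\frac{(2\pi)^{(d-1)/2}\,\Theta\,\mathcal H}{v\sqrt{\det\Sigma}},
\end{gather*}
where $M$ runs through the integers.

\begin{theorem}\label{eval}
Assume (E). Suppose that there are finitely many regular maxima $t^i$, of dimensions $d_i$ and with pairwise different projections, and that $\sup\sigma_t<\sigma_0$ outside any neighborhood of this finite set. Then for every sufficiently small fixed $\eps$ the limits $\mathcal H$ exist in $(0,\infty)$, and
\[
J_n(\eps)\sim\sum_i\mathcal C_i(\eps)\,n^{(d_i-1)/2}e^{-ng_i^*(\eps)}.
\]
If each function $\psi_{t_i^*}$ has two jumps with an irrational ratio, then $\PP\{K_n\geq\eps\}$ has the same asymptotics.
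\end{theorem}

\pf The last claim follows from Theorem \ref{main}(b), since the limits in the non-lattice condition are among the $\psi_{t_i^*}$. From now on constants may depend on $\eps$. For non-negative numbers $y_b$ we use
\begin{equation}\label{bonf}
\sum_by_b-\sum_{b\neq b'}\sqrt{y_by_{b'}}\leq\max_by_b\leq\sum_by_b .
\end{equation}
Fix small neighborhoods of the maxima and then take $\eps$ small. Outside these neighborhoods $g_t\geq g_K+c$, and between two of them $\rho\geq c$. By \eqref{holder} and \eqref{bonf}, their contributions to $J_n$ add up, with an exponentially small relative error. So consider one maximum. By \eqref{growth} and \eqref{holder}, we may restrict to $|s-t^*|\leq n^{-1/3}$, where $v_s\sim v_{t^*}$. It remains to evaluate $\EE\sup e^{W_s}$ over this set.

\emph{Small cubes.} Let $|s-t|\leq M/n$, and let $n_0$ be the number of observations within $CM/n$ of the thresholds $a_l(t)$. Only these observations can change label, so $|W_s-W_t|\leq C_M(1+n_0)$. Under $\PP_t$, the variable $n_0$ is binomial with bounded mean. Together with \eqref{M1} this gives
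\begin{equation}\label{ui}
\EE_t\sup_{|s-t|\leq M/n}e^{2|W_s-S_t|}\leq C_M .
\end{equation}
By (iii), $|q_s-q_t|\geq c$ wherever $\ell_s\neq\ell_t$. This set has probability at least $c\max_l|a_l(s-t)|$. Hence $\rho^2(s,t)\geq c|s-t|$.

For integer vectors $z$ put $t_z=t^*+z/n$, and let $y_z$ be the supremum of $e^{W_s}$ over the cube $t_z+[0,1/n]^p$. The proof of \eqref{holder}, with \eqref{ui} as the moment bound, gives
\begin{equation}\label{double}
\EE\sqrt{y_zy_{z'}}\leq C\big(e^{-ng_{t_z}}+e^{-ng_{t_{z'}}}\big)e^{-c|z-z'|}.
\end{equation}

\emph{The local field.} Let $t\to t^*$ along the face $w=0$, and let $s=t+z/n$ with $z$ bounded. By (i), thresholds that coincide at $t^0$ coincide on this face. Write
\[
S_s-S_t=\sum_i\big[\psi_s^{(\ell_s(X_i))}-\psi_s^{(\ell_t(X_i))}\big]+\sum_i\big[\psi_s^{(\ell_t(X_i))}-\psi_t^{(\ell_t(X_i))}\big].
\]
Under $\PP_t$, the rescaled observations near the thresholds converge in total variation on compact sets to the Poisson processes above. So the first sum converges to $\zeta(z)$, and so do its suprema.

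Let $Q^{(l)}$ be the $Q_t$-probability of label $l$. By the law of large numbers, the second sum tends to $\sum_lQ^{(l)}\partial_z\psi^{(l)}$, uniformly in bounded $z$. This limit is zero. Indeed, differentiating $Q_t^m\Phi_t=\eps$ gives $\sum_l\psi^{(l)}\partial_zQ^{(l)}=0$, while $\sum_lQ^{(l)}\psi^{(l)}=0$ identically.

The variable $R_s$ is a quadratic polynomial in the centered label counts divided by $\sqrt n$, with coefficients smooth in $s$. So $R_s-R_t\to0$ in probability, uniformly in bounded $z$. Apply the central limit theorem conditionally on the observations near the thresholds. It shows that $R_t$ converges to $\frac12\sum\nu_i(\mathcal N_i^2-1)-\mu/2$, where the $\mathcal N_i$ are independent standard normal variables, independent of $\zeta$. The exponential of this limit has mean $\Theta$.

By \eqref{lr} and \eqref{ui}, we obtain
\begin{equation}\label{column}
\EE\sup\Big\{e^{W_{t+z/n}}:z\in[0,M]^d\times[0,\infty)^{p-d}\Big\}=e^{-ng_t}\big(\Theta\mathcal H_M+o(1)\big).
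\end{equation}
The passage to the unbounded directions is justified by \eqref{growth} and \eqref{double}: the cubes at distance more than $M'/n$ from the face contribute at most $C_Me^{-cM'}e^{-ng_t}$.

\emph{Summation.} Cover the set by columns as in \eqref{column}, with base points $t_b$, $b\in M\mathbb Z^d\times\{0\}$. Laplace's method gives
\[
\sum_be^{-ng_{t_b}}\sim M^{-d}A_n,\qquad A_n=\frac{(2\pi n)^{d/2}}{\sqrt{\det\Sigma}}\,e^{-ng^*}.
\]
By \eqref{double}, pairs of cubes in different columns contribute at most $CA_n/M$ to the double sum in \eqref{bonf} for large $n$, with $C$ independent of $M$. Thus, for every $M$, all limit points of $A_n^{-1}\EE\sup e^{W_s}$ lie within $C/M$ of $\Theta\mathcal H_M/M^d$. Hence both sequences converge to the same finite limit $\Theta\mathcal H$.

Finally, apply \eqref{bonf} to the values $e^{W_{t_b}}$ alone. Since $\EE e^{W_t}\geq ce^{-ng_t}$, \eqref{double} shows that the limit is at least $M^{-d}(c-Ce^{-cM})$. This is positive for large $M$. \qed

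\section{The Three Tests}

The statistics of \cite{MO} are two-sided and free of the parameter of the null distribution. Their kernels are built by sums and products from indicators $I\{\omega(x_1,\ldots,x_m)\leq t\}$, so they are Euclidean. Rational parameters give the countable subfamily in (E). In the first two cases the variance is maximal on the diagonal $t_1=t_2$, where it is not differentiable.

\begin{theorem}\label{tests}
For the Pareto and logistic statistics of \cite{MO}, and for all sufficiently small $\eps>0$ outside a countable set,
\[
\PP\{K_n\geq\eps\}\sim\mathcal C_K(\eps)\,e^{-ng_K(\eps)},\qquad0<\mathcal C_K(\eps)<\infty .
\]
Here $\mathcal C_K$ is the sum of the constants $\mathcal C_i$ with $g_i^*=g_K$. In the Pareto case $g_K(\eps)=2\eps^2-\frac83\eps^3+O(\eps^4)$. For the $U$-statistic form of the exponentiality statistic, $\PP\{K_n\geq\eps\}\sim J_n(\eps)$ for all sufficiently small $\eps>0$.
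\end{theorem}

At the exceptional levels, the first relation still holds up to a factor $1+O(\eps)$, by Theorem \ref{main}(a). The proof occupies the next three subsections. In the first two we use the following observation. A ratio of jumps of $\psi_{t^*}$ is analytic in $\eps$, and at $\eps=0$ it equals the corresponding ratio for $\varphi_{t^0}$. If that value is irrational, the ratio is rational for at most countably many $\eps$.

\subsection{Test for Pareto Distribution}

After taking logarithms, $P$ is standard exponential. The kernel is the symmetrization of
\[
I\{x_1>t_1\}I\{x_2>t_2\}-I\{x_1>t_1+t_2\},
\]
and we may take $0<t_1\leq t_2$. With $a=e^{-t_1}\geq b=e^{-t_2}$,
\begin{gather*}
2\varphi_t(x)=bI\{x>t_1\}+aI\{x>t_2\}-I\{x>t_1+t_2\}-ab,\\
4\sigma_t^2=ab(1-a)(1+b).
\end{gather*}
The variance has a positive derivative in $b$, and $4\sigma_t^2=a^2-a^4$ on the diagonal. So for each sign of the kernel there is one maximum, at $a=b=2^{-1/2}$. It is regular with $d=1$, in the coordinates given by $t_1$ and $w=t_2-t_1$. The two jumps of $\varphi_{t^0}$ have ratio $-\sqrt2$, so Theorem \ref{eval} applies.

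At this point $m^2\sigma_0^2=1/4$. For the positive sign, the two terms of $\kappa_{t^0}$ are $3/\sqrt2-2$ and $9/4-3/\sqrt2$, so $\kappa_{t^0}=1/4$. By \eqref{gexp}, the two signs have rates $2\eps^2\mp\frac83\eps^3+O(\eps^4)$.

\subsection{Test for Logistic Distribution}

Here $P$ has distribution function $F(x)=1/(1+e^{-x})$. The kernel is the symmetrization of
\[
I\{x_1\leq t_1+t_2,\,x_2>t_1,\,x_3>t_2\}-I\{x_1>t_1+t_2,\,x_2\leq t_1,\,x_3\leq t_2\},
\]
and we may take $t_1\leq t_2$. The strict inequalities of \cite{MO} give almost surely the same supremum. Indeed, at most two of the three thresholds can be sample points, and any two can be moved independently.

Put $\eta_t=(I\{\cdot\leq t\}-F(t))/(F(t)(1-F(t)))$. Then $P(\eta_s\eta_t)=(1+e^s)(1+e^{-t})$ for $s\leq t$, and
\[
3\varphi_t=F(t_1+t_2)(1-F(t_1))(1-F(t_2))\,(\eta_{t_1+t_2}-\eta_{t_1}-\eta_{t_2}).
\]
The variance is even in $t$, so two cases suffice.

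Let $0\leq t_1\leq t_2$, $x=e^{t_1}$, $y=e^{t_2}$ and $s=xy$. Then
\[
9\sigma_t^2=\frac{s\,[s^2+4s-3-(s+1)(y-x)+2x^2]}{(1+s)^2(1+s+x+y)^2}.
\]
For fixed $s$ this has a positive derivative in $x\leq\sqrt s$. On the diagonal it equals
\[
\phi(x)=\frac{x^2(x^4+6x^2-3)}{(1+x)^4(1+x^2)^2}.
\]
For $x\geq1$, the derivative $\phi'(x)$ is a negative multiple of
\[
\mathsf p(x)=x^7-x^6+11x^5-3x^4-9x^3-15x^2-3x+3 .
\]
The function $\mathsf p(x)/x^5$ has a positive derivative on $[1,\infty)$, and $\mathsf p(1.4)<0<\mathsf p(1.5)$. So $\phi$ has a unique, non-degenerate maximum at a point $x_0\in(1.4,1.5)$, and $\phi(x_0)>\phi(1.5)>1/12$.

Let $t_1\leq0\leq t_2$, $z=e^{-t_1}$, $y=e^{t_2}$, $s=yz$, $r=y+z$ and $\delta=(y-1)(z-1)\geq0$. Since $r^2\geq4s$ and $r\geq2$,
\[
9\sigma_t^2=\frac{s\,[6s-r^2+r(s-1)+2]}{r^2(1+r+s)^2}\leq\frac{r^2+r\delta+2\delta}{4(2r+\delta)^2}\leq\frac1{12}.
\]
The last step uses $(2r+\delta)^2-3(r^2+r\delta+2\delta)\geq(\delta-2)^2$.

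Thus for each sign the maxima are $t_1=t_2=\pm\log x_0$. They are regular with $d=1$, and the four projections are different. Numerically $\log x_0\approx0.366$ and $\sigma_0^2\approx0.00945$. This value of the variance agrees with \cite{MO}, where the location is printed as $0.669$.

The two jumps of the projection have ratio $-2x_0(1+x_0)^2/(1+x_0^2)^2$. If it were rational, $x_0$ would have degree at most four over $\mathbb Q$. But $\mathsf p(0)=3$, and $x^5$ divides $\mathsf p$ modulo $3$. So the monic irreducible factor of $\mathsf p$ with constant term $\pm3$ has degree at least five. Any other monic factor has degree at most two and constant term $\pm1$. It cannot vanish at $x_0$, since none of $x_0$ and $x_0\pm1/x_0$ is an integer. Hence the ratio is irrational, and Theorem \ref{eval} applies.

\subsection{Test for Exponential Distribution}

Here $P$ is standard exponential, and the kernel is the symmetrization of
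\[
I\{\min(x_1,x_2)\leq t_1\}\big(I\{|x_1-x_2|\leq t_2\}-I\{|x_3-x_4|\leq t_2\}\big).
\]
The statistic in \cite{MO} is written with a product of two $U$-statistics and differs from this form by $O(1/n)$. Such a difference can change the constant factor, although it does not affect Theorem \ref{main}(c).

With $p_1=1-e^{-2t_1}$ and $p_2=1-e^{-t_2}$,
\[
2\varphi_t(x)=\EE\big[(I\{\min(x,X_1)\leq t_1\}-p_1)(I\{|x-X_1|\leq t_2\}-p_2)\big].
\]
Its limit as $x\to\infty$ is non-zero, so $\sigma_0>0$. By lack of memory it has no jump at $x=t_1$, so $\varphi_t$ is continuous.

The kernel depends continuously in $L^1(P^4)$ on $t\in[0,\infty]^2$, and $\sigma_t=0$ on the boundary. So every limit in the non-lattice condition is a function $\psi_t$ with $t\in T_0$. As $Q_t$ has a density, $\psi_t$ is continuous on $(0,t_1)$ and on $(t_1,\infty)$. If its values lay almost surely in an arithmetic progression, it would be constant on both intervals. By Lemma \ref{tilt}, the continuous function $\varphi_t$ would then be within $O(\eps)$ of a constant. This contradicts $\sigma_t>\sigma_0/2$ for small $\eps$. So all small levels are non-lattice, and Theorem \ref{main}(b) applies. This completes the proof of Theorem \ref{tests}. \qed

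\section{Conclusion}

For non-degenerate Euclidean families and small levels, the error $o(n)$ in the large deviation theorem of \cite{Ni,MO} has been reduced to $O(\log n)$. At non-lattice levels the probability itself has been found up to a factor $1+o(1)$. For the Pareto and logistic tests, outside a countable set of small levels, it is asymptotically a constant multiple of $e^{-ng_K(\eps)}$.

The constant $\mathcal H$ is given as a Poisson expectation and not in closed form. We have not evaluated $J_n$ for the exponentiality test. Levels that are not small, degenerate families and the exact behavior at lattice levels are not covered.

\end{document}
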